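# Dimension Reduction and Approximate Nash Equilibria in an Intruder Classification Game with Many Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender observes $n$ features of an intruder and labels him spy or spammer. The spammer is not strategic. The spy draws a private feature vector and may rewrite it, paying a separate cost for each feature that he changes. The linear program for this game has size exponential in $n$. We assume that each feature takes at most $s$ values and that each class is a mixture of at most $k$ product distributions, with $s$ and $k$ fixed. The case $k=1$ is the naive Bayes model. We prove that every such game reduces in polynomial time, with additive error $\varepsilon$, to a game with $(1/\varepsilon)^{O(1)}$ features, and that both players' strategies can be carried back. Hence an $\varepsilon$-Nash equilibrium, with regrets weighted by the defender's stakes, can be computed in time $\mathrm{poly}(\text{input})\cdot\exp(\mathrm{poly}(1/\varepsilon))$. The equilibrium holds against all deviations, including computationally unbounded ones. We also show that the exact value is #P-hard, and that constant accuracy is intractable unless NP = RP when the features may be tied by parity constraints.

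## 1 Introduction

Spam filters and intrusion detectors face opponents who edit their behavior in order to pass. Retraining on the edited data invites another round of edits. A Nash equilibrium is the natural end point of this race, but its computation meets an obstacle of size. With $n$ features there are exponentially many observations and doubly exponentially many classifiers.

Dalvi, Domingos, Mausam, Sanghai and Verma [1] introduced the game in which an adversary pays additive costs to modify features. They regarded its equilibria as computationally out of reach, computed one round of best responses for naive Bayes, and asked for cases in which equilibria can be found efficiently. We address this question for a defender who observes the features free of charge.

Dritsoula, Loiseau and Musacchio [2] solved a game in which the spy chooses how often to hit a file server. The game is almost zero-sum, and the defender randomizes a threshold on the number of hits. They later allowed arbitrary classifiers [3]. Roussillon and Loiseau [4] added private attacker types and described the equilibrium with one parameter per type. In the game of [1], every starting vector is a type, so that description has exponentially many parameters. Brückner, Kanzow and Scheffer [5] obtain tractable games by restricting the classifier to a parametric family. We impose no such restriction.

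Optimal classification under attack is dual to a transport problem [6, 7]. In high dimension, solutions are known for special families and in limits. For example, Delgosha, Hassani and Pedarsani [8] give an asymptotically optimal classifier for Gaussian features under sparse attacks, and Yasodharan and Loiseau [9] find equilibrium error exponents for identically distributed observations. Here the distributions and costs may differ arbitrarily from one feature to the next.

The closest algorithmic work concerns a spy who cannot change anything. The value of the naive Bayes game is then given by the total variation distance between two product distributions. This distance is #P-hard to compute [10] but has efficient approximation schemes [11, 12, 13]. That problem has a one-dimensional sufficient statistic, the likelihood ratio, which Feng, Liu and Liu [12] sparsify. Once the spy can move, the likelihood ratio is no longer sufficient. We know of no earlier subexponential approximation scheme for the equilibrium, even for Boolean naive Bayes.

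Our contributions, for a fixed alphabet size $s$ and a fixed number $k$ of mixture components, are as follows.

- Every game reduces to one with $(1/\varepsilon)^{O(1)}$ features. One reduced game serves all priors and all stakes of the defender.
- An additive $\varepsilon$-equilibrium can be computed in polynomial time for each fixed $\varepsilon$. The degree of the polynomial does not depend on $\varepsilon$.
- The same holds for nearly optimal robust classification against a spy with a hard budget, with a loss of a factor $1-\varepsilon$ in the budget.

The exponents that we obtain are large, and we make no claim of practicality.

The proof extends Le Cam's comparison of experiments [14] so that it also respects the spy's costs. We first round the features to polylogarithmically many kinds. We then replace each large group of identical features by a small group, whose existence follows from quantifier elimination over the reals. The split into rare and common letters recalls the covers of Daskalakis and Papadimitriou [15]. Replacing large parameters by small ones with the same sign pattern is in the spirit of Frank and Tardos [16].

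Section 2 defines the game. Section 3 builds up the main theorem through a series of lemmata. Section 4 gives an example and two hardness results, and Section 5 concludes.

## 2 Game Model

Nature selects one of $k$ spy types $t$ or one of $k$ spammer profiles $j$. A spammer of profile $j$ shows a vector $y\in[s]^n$ drawn from $P^j=\bigotimes_i P_i^j$. A spy learns his type $t$ and a template $x$ drawn from $Q^t=\bigotimes_iQ_i^t$. He then shows a vector $y$ drawn from his strategy $\alpha_t(x)$. The defender sees only $y$ and declares "spy" with probability $\beta(y)$. Any function $\beta:[s]^n\to[0,1]$ is allowed.

**Notational conventions.** Constants in $O(\cdot)$ and degrees of polynomials depend only on $s$ and $k$. Inputs are rational, and accuracy parameters are reciprocals of integers greater than 1. Randomized programs may toss coins with rational bias.

A *population* $v$ is a type or a profile, and $R^v$ denotes its distribution. For a matrix $Z$, the vectors of row and column sums are $Z^X$ and $Z^Y$. Two random variables or laws are *$\delta$-close* if their total variation distance $\mathrm{TV}$ is at most $\delta$.

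With $0/0=0$, put
$$\chi^2(U\|R)=\sum_a\frac{(U_a-R_a)^2}{R_a},\qquad \Delta(R,U)=\sum_a\frac{(R_a-U_a)^2}{R_a+U_a}.$$
The function $\Delta$ is jointly convex and is at most $\chi^2$. It lies between $\sum_a(\sqrt{R_a}-\sqrt{U_a})^2$ and twice that sum. For product distributions, the usual Hellinger bounds therefore give
$$\mathrm{TV}(R,U)^2\le\sum_i\Delta(R_i,U_i),\qquad \sum_z\sqrt{R(z)U(z)}\le e^{-\sum_i\Delta(R_i,U_i)/4}.\tag{1}$$

### 2.1 Spy's cost function

Type $t$ pays $w_i^t(a,b)\ge0$ to change feature $i$ from $a$ to $b$, and $w_i^t(a,a)=0$. The costs need not be symmetric or satisfy a triangle inequality. We choose units in which detection costs 1, so type $t$ minimizes
$$J_t(\alpha,\beta)=\mathbb E\Big[\beta(y)+\sum_iw_i^t(x_i,y_i)\Big].$$

### 2.2 Defender's reward function

Let $\lambda_t>0$ be the prior probability of type $t$ times the reward for catching him. Let $\mu_j\ge0$ be the prior probability of profile $j$ times its false alarm penalty. We scale these stakes so that $\sum_t\lambda_t+\sum_j\mu_j=1$. The defender maximizes
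$$U_D(\alpha,\beta)=\sum_t\lambda_t\,\mathbb E_{y\sim\alpha_tQ^t}\beta(y)-\sum_j\mu_j\,\mathbb E_{P^j}\beta,$$
where $\alpha_tQ^t$ is the law of the vector shown by type $t$.

The payoffs of [2] with a Bernoulli spammer are the case $k=1$, $s=2$, with identical features and the all-ones template, up to terms that do not affect best responses.

### 2.3 Players' interactions

The *gap* of $(\alpha,\beta)$ is the weighted sum of the players' expected regrets:
$$\max_{\tilde\beta}U_D(\alpha,\tilde\beta)-U_D(\alpha,\beta)+\sum_t\lambda_t\Big(J_t(\alpha,\beta)-\min_{\tilde\alpha}J_t(\tilde\alpha,\beta)\Big).$$
An *$\varepsilon$-equilibrium* is a pair with gap at most $\varepsilon$. The defender then gains at most $\varepsilon$ by deviating, and type $t$ gains at most $\varepsilon/\lambda_t$. Strategies are too large to list, so our algorithm outputs randomized programs that play them.

## 3 Game-Theoretic Analysis

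### 3.1 Best response analysis

**Definition 1 (Instance).** An *instance* consists of a finite set $\Omega$, distributions $Q^t,P^j$ on $\Omega$, and costs $W^t:\Omega^2\to[0,1]$. We adjoin a symbol $\bot$ that has probability zero and has cost zero to and from every point.

A *feature* consists of $2k$ distributions on $[s]$ and $k$ cost tables with entries in $[0,1]$. Its tables need not have zero diagonals. A list of $n$ features defines a *product instance* on $[s]^n$, with $W^t=\min(1,\sum_iw_i^t)$.

Our game gives a product instance after its costs are truncated at 1. In an instance the spy may quit by showing $\bot$, and we always set $\beta(\bot)=1$.

A *gain function* is a nonincreasing, $\Lambda$-Lipschitz function $h$ on $[0,1]$ with $h(0)=1$ and $h(1)=0$. In particular $\Lambda\ge1$. Put
$$F(\alpha,\beta)=\sum_t\lambda_t\mathbb E\big[h(W^t(x,y))-\beta(y)\big]+\sum_j\mu_j\mathbb E_{P^j}\beta .$$
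Maximizing over $\alpha$, and minimizing over $\beta$, give respectively
$$\overline V(\beta)=\sum_t\lambda_t\mathbb E_{Q^t}\max_y\big[h(W^t(x,y))-\beta(y)\big]+\sum_j\mu_j\mathbb E_{P^j}\beta,$$
$$\underline V(\alpha)=\sum_t\lambda_t\mathbb E\,h(W^t(x,y))-\sum_{y}\Big(\sum_t\lambda_t(\alpha_tQ^t)(y)-\sum_j\mu_jP^j(y)\Big)_+ ,$$
where $y$ ranges over $\Omega\cup\{\bot\}$. We call the last sum the *excess*.

By the minimax theorem, $\min\overline V=\max\underline V$. This common *value* $V$, and strategies attaining it, are found by linear programs of size polynomial in $|\Omega|$. The next lemma is the almost zero-sum argument of [2], with $-\overline V$ in the role of defendability.

**Lemma 1.** *Take the instance of a game, with $h(\omega)=1-\omega$. Let $\hat\alpha$ show the template whenever $\alpha$ would quit or pay at least 1, and follow $\alpha$ otherwise. Then the gap of $(\hat\alpha,\beta)$ is at most $\overline V(\beta)-\underline V(\alpha)$.*

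*Proof.* For strategies that do not quit, define $F_0$ like $F$, with $1-\sum_iw_i^t$ in place of $h(W^t)$. It equals $-U_D$ plus a function of the spy's strategy. It also equals $-\sum_t\lambda_tJ_t$ plus a function of $\beta$. Showing the template earns $1-\beta(x)\ge0$, so the maximum of $F_0(\cdot,\beta)$ is $\overline V(\beta)$. Every pair $(\tilde\alpha,\beta)$ in the game therefore has
$$\text{gap}=\overline V(\beta)-\min_{\tilde\beta}F_0(\tilde\alpha,\tilde\beta).\tag{2}$$
For $\tilde\alpha=\hat\alpha$ the minimum is $\underline V(\hat\alpha)$.

It remains to check that $\underline V(\hat\alpha)\ge\underline V(\alpha)$. Mass at $\bot$ counts fully in the excess, so returning it to its template keeps the gain and cannot raise the excess. Returning mass that paid 1 raises the gain by that mass, and raises the excess by at most as much. ∎

### 3.2 Comparing two games

**Definition 2 (Simulation).** A *$\delta$-simulation* from $G$ to $G'$ consists of random maps $A_t,B:\Omega\to\Omega'\cup\{\bot\}$, random maps $A_t^-:\Omega'\to\Omega$, and random maps $C_t(x,y,x')$ with values in $\Omega'\cup\{\bot\}$, such that:

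1. The pair $(x,A_t(x))$ with $x\sim Q^t$ is $\delta$-close to the pair $(A_t^-(x'),x')$ with $x'\sim Q'^t$.
2. If $y\sim P^j$, then $B(y)$ is $\delta$-close to $P'^j$.
3. For all $x,y\in\Omega$, if $x'=A_t(x)$ and $y'=C_t(x,y,x')$, then $y'$ is $\delta$-close to $B(y)$, and the *cost increase* $\mathbb E\,(W'^t(x',y')-W^t(x,y))_+$ is at most $\delta$.

A simulation is *efficient* if its maps can be sampled in polynomial time. Two instances are *$\delta$-equivalent* if there are efficient $\delta$-simulations in both directions.

The map $B$ does not depend on the population, so the defender can apply it. We let $B$ and $C_t$ output $\bot$ when $y=\bot$.

**Lemma 2.** *A $\delta$-simulation from $G$ to $G'$ turns any $\beta'$ into a strategy $\beta$, and any $\alpha$ into a strategy $\alpha'$, with*
$$\overline V(\beta)\le\overline V'(\beta')+4\Lambda\delta,\qquad \underline V'(\alpha')\ge\underline V(\alpha)-4\Lambda\delta .$$
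*Each new strategy calls the old one once.*

*Proof.* Set $\beta(y)=\mathbb E\beta'(B(y))$. Let $u_t(x')=\max_{y'}[h(W'^t(x',y'))-\beta'(y')]$, which lies in $[0,1]$. By condition 3, for all $x,y$,
$$h(W^t(x,y))-\beta(y)\le\mathbb E\,u_t(A_t(x))+(\Lambda+1)\delta .$$
Maximize over $y$, average over $x$, and use conditions 1 and 2. This gives the first inequality.

Given $x'$, the strategy $\alpha'_t$ draws $x=A_t^-(x')$, then $y\sim\alpha_t(x)$, and shows $C_t(x,y,x')$. By conditions 1 and 3, the expected gain drops by at most $(\Lambda+1)\delta$, and the vector shown is $2\delta$-close to $B\alpha_tQ^t$. Applying the same map $B$ to all the measures in the excess cannot increase it. With condition 2, the excess therefore grows by at most $2\delta$. ∎

We will use two simple constructions.

*Blocks.* Simulations of disjoint blocks of features can be run independently, with output $\bot$ if any block outputs $\bot$. The errors add, because both total variation distance and cost increase are subadditive.

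*Histograms.* For $N$ copies of a feature $H$, let $H[N]$ be the instance whose points are the histograms of words in $[s]^N$. Its distributions are multinomial. Its cost $W^t(x,y)$ is the least $\langle w^t,Z\rangle$ over integer matrices $Z\ge0$ with $Z^X=x$ and $Z^Y=y$, truncated at 1.

The product instance and $H[N]$ are $0$-equivalent. Words are mapped to their histograms, and histograms to uniformly random arrangements. In the second direction, $C_t$ applies an optimal $Z$ at uniformly random positions of each letter of $x'$.

We next show that it suffices to treat each population separately, if the treatments are consistent for populations that are hard to tell apart.

**Definition 3 (Linked, similar).** Let $\gamma_i^{tj}$ minimize
$$\langle w_i^t,\gamma\rangle+\chi^2(\gamma^X\|Q_i^t)+\chi^2(\gamma^Y\|P_i^j)$$
over distributions $\gamma$ on $[s]^2$. Let $K^{tj}$ be the sum of these minima over $i$. Given $L\ge3$, type $t$ and profile $j$ are *linked* if $K^{tj}\le L$. Profiles $j,l$ are *similar* if $\sum_i\Delta(P_i^j,P_i^l)\le L$.

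Each minimization is a convex quadratic program, so a rational minimizer can be found in polynomial time. We give identical features the same minimizer.

**Lemma 3.** *Let $G$ be a product or histogram instance, let $G'$ be any instance, and let $\delta=1/L$. Suppose that there are random maps $\Theta_v:\Omega\to\Omega'\cup\{\bot\}$, one for each population, with the following properties.*

- **(K1)** *If $z\sim R^v$, then $\Theta_v(z)$ is $O(\delta)$-close to $R'^v$.*
- **(K2)** *If $j,l$ are similar, then $\mathbb E_{y\sim P^j}\mathrm{TV}(\Theta_j(y),\Theta_l(y))=O(\delta)$.*
- **(K3)** *If $t,j$ are linked, then for all $x,y$ there is a random pair with cost increase $O(\delta)$ whose components are $O(\delta)$-close to $\Theta_t(x)$ and $\Theta_j(y)$.*

*Then there is an $O(\delta)$-simulation from $G$ to $G'$. It is efficient if the maps and pairs are generated independently, feature by feature, from explicit tables.*

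*Proof.* Fix an unlinked pair $t,j$ and omit these indices. On the supports of $Q_i$ and $P_i$, put
$$f_i(a)=2\big(\gamma_i^X(a)/Q_i(a)-1\big),\qquad g_i(b)=2\big(\gamma_i^Y(b)/P_i(b)-1\big).$$
The gradient of the objective in Definition 3 has entries $w_i(a,b)+f_i(a)+g_i(b)$. By optimality, each entry is at least their $\gamma_i$-average. This average is
$$\langle w_i,\gamma_i\rangle+2\chi^2(\gamma_i^X\|Q_i)+2\chi^2(\gamma_i^Y\|P_i).$$
Write $f(x)=\sum_if_i(x_i)$ and $g(y)=\sum_ig_i(y_i)$. On the supports of $Q$ and $P$ we obtain
$$\sum_iw_i(x_i,y_i)\ge K-f(x)-g(y).$$

Under $Q$ and $P$ respectively, $f$ and $g$ have mean zero and variance at most $4K$. Each exceeds $K/3$ with probability at most $36/L$. If neither does, then $W(x,y)=1$.

Call a point *good* for a population if it lies in that population's support and passes this test for every unlinked pair containing the population. A sample of the population is good with probability $1-O(\delta)$.

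Let $\hat\jmath(y)$ be the first profile of maximum likelihood at $y$. Set $A_t(x)=\Theta_t(x)$ if $x$ is good for $t$. Set $B(y)=\Theta_{\hat\jmath(y)}(y)$ if $y$ is good for $\hat\jmath(y)$. In the other cases output $\bot$. For identical features these tests depend only on histograms.

Let $A_t^-(x')$ sample $x\sim Q^t$ conditionally on $\Theta_t(x)=x'$, and arbitrarily if that event is null. Condition 1 follows from (K1).

On the event $\hat\jmath(y)=l$ we have $P^j(y)\le P^l(y)$. Hence $y\sim P^j$ is good for $\hat\jmath(y)$ with probability $1-O(\delta)$. If $l$ is not similar to $j$, then (1) bounds the probability of $\hat\jmath(y)=l$ by $e^{-L/4}$. Condition 2 now follows from (K2) and (K1).

For condition 3, suppose that $x$ and $y$ are good and that $t$ is linked to $\hat\jmath(y)$. Let $C_t$ sample the second component of the pair in (K3), given that the first equals $x'$, and output $\bot$ if this is undefined. The resulting pair is $O(\delta)$-close to the pair in (K3). In every other case let $C_t$ sample $B(y)$. The cost cannot then increase, since either an output is $\bot$ or $W^t(x,y)=1$.

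When the features are treated independently, all these conditional laws factorize. This gives efficiency. ∎

### 3.3 Reducing the number of distinct features

**Lemma 4.** *For $\delta\le1/3$, a product instance with $n$ features is $O(\delta)$-equivalent to one with $n$ features, of which at most $(\log(n/\delta)/\delta)^{O(1)}$ are distinct. It can be computed in time polynomial in the input and $1/\delta$.*

*Proof.* Put $L=1/\delta$, $\eta=\delta^3$ and $\tau=\eta/(ns^2)$. For each feature, list the distributions $Q_i^t$, $P_i^j$, $\gamma_i^{tj}$ and the marginals of $\gamma_i^{tj}$. Mix each of them with weight $\tau$ of the uniform distribution. This preserves the marginal relations and does not increase $\Delta$. It moves each product distribution by at most $n\tau$. Below, "listed" refers to these smoothed distributions.

Consider the following numbers: the entries of the listed distributions, the entrywise differences of two listed distributions on $[s]$, and the costs. For each such number $z$, record $0$ if $|z|<\tau^2$. Otherwise record its sign and $\lfloor\log_{1+\eta/2}|z|\rfloor$. The number of possible records of a feature is as stated.

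Replace each feature by a fixed representative with the same record, denoted by primes. Corresponding numbers satisfy
$$|z'-z|\le\tfrac\eta2|z|+2\tau^2.\tag{3}$$
The last term is absent for entries of distributions, since these are at least $\tau^2$. We construct a simulation using only (3), so the same argument gives the reverse simulation.

For a listed distribution $R_i$, define
$$R_i^\circ=R_i+(R_i'-R_i)/\eta .$$
This is a distribution, $R_i/2\le R_i^\circ\le 3R_i/2$, and $(1-\eta)R_i+\eta R_i^\circ=R_i'$. Let $\Theta_R$ replace each coordinate, independently with probability $\eta$, by a sample from $R_i^\circ$. It sends $\bigotimes R_i$ to $\bigotimes R_i'$. Using these maps for the populations gives (K1).

For two listed distributions on $[s]$, (3) gives $|R_i^\circ-U_i^\circ|\le\frac32|R_i-U_i|+2\tau^2/\eta$ entrywise. Since $R_i+U_i\ge2\tau/s$,
$$\Delta(R_i^\circ,U_i^\circ)\le9\Delta(R_i,U_i)+8s^2\tau^3/\eta^2\le9\Delta(R_i,U_i)+8/n.$$
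If $\sum_i\Delta(R_i,U_i)\le L$, then convexity and (1) show that, for every input $z$,
$$\mathrm{TV}(\Theta_R(z),\Theta_U(z))\le\sqrt{\eta(9L+8)}=O(\delta).\tag{4}$$
This proves (K2).

For linked $t,j$, replace each pair $(x_i,y_i)$, independently with probability $\eta$, by a sample from $(\gamma_i^{tj})^\circ$. The operation $R\mapsto R^\circ$ commutes with taking marginals. Hence (4) shows that the components are $O(\delta)$-close to $\Theta_t(x)$ and $\Theta_j(y)$.

If $W^t(x,y)=1$, the cost cannot increase. Otherwise, changing the cost tables adds at most $\eta+2n\tau^2$. The resampled pairs add in expectation at most
$$\eta\sum_i\langle w_i'^t,(\gamma_i^{tj})^\circ\rangle=O(\eta L).$$
This proves (K3), and Lemma 3 applies. ∎

### 3.4 Shrinking a group of identical features

Fix an integer $D$ larger than a suitable constant, and take $L=D$ in Definition 3. Consider $H[N]$. In this subsection $R^v$ is the distribution of a single letter, and $m_a^v=NR_a^v$ is the mean count of letter $a$.

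There are $2ks$ such means. We can therefore choose $T\in\{D^{20^i}:0\le i\le 2ks\}$ so that none lies in $(T,T^{20})$. A letter is *rare* for $v$ if its mean is at most $T$, and *common* if its mean is at least $T^{20}$. Define the standardization
$$\phi_v(z)_a=\begin{cases}z_a,&a\text{ rare},\\ (z_a-m_a^v)/\sqrt{m_a^v},&a\text{ common}.\end{cases}$$
A histogram $z$ is *typical* for $v$ if its rare entries are at most $T^2$ and $|\phi_v(z)_a|\le D$ at common letters.

Similar profiles satisfy $(m_a^j-m_a^l)^2\le D(m_a^j+m_a^l)$. They therefore have the same common letters, and at those letters
$$\phi_l(m^j)_a=O(\sqrt D),\qquad \sqrt{m_a^j/m_a^l}=1+O(\sqrt D\,T^{-10}).\tag{5}$$
By the inequalities of Markov and Chebyshev, a sample of a population is typical for it, and for every similar profile, with probability $1-O(1/D)$.

**Definition 4 (Sketch).** For $N\ge T^{20}$, the *sketch* of $(H,N)$ records:

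- **(S1)** which letters are rare and which are common for each population;
- **(S2)** which pairs are linked and which are similar;
- **(S3)** the rare means, the numbers $\sqrt{R_a^v}$, and the shifts $\phi_l(m^j)_a$ in (5), all rounded down to multiples of $D^{-5}$;
- **(S4)** the answers to the following questions.

There is one question for each linked pair $t,j$, each $\omega\in\{0,1/D,\dots,1\}$, and each pair of vectors $\xi,\zeta$. Their rare entries are integers in $[0,T^2]$, and their common entries are multiples of $D^{-3}$ in $[-D,D]$. The question asks whether some real matrix $Z\ge0$ with total $N$ satisfies
$$\langle w^t,Z\rangle\le\omega,\qquad \phi_t(Z^X)\approx\xi,\qquad \phi_j(Z^Y)\approx\zeta .$$
Here $\approx$ means equality at rare letters and distance at most $D^{-3}$ at common letters.

A sketch fixes the common counts only approximately, while changing a single letter may cost the spy as much as being detected. The next proof removes this difficulty by adding noise along cheap moves.

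**Lemma 5.** *If $(H,N)$ and $(H',N')$ have the same sketch, with the same $D$ and $T$, then there is an $O(1/D)$-simulation from $H[N]$ to $H'[N']$.*

*Proof.* We construct maps that satisfy Lemma 3.

*Step 1: noise hides small shifts.* Let $M\sim\mathrm{Mult}(r,\kappa)$ with all $r\kappa_a\ge1$. For every integer vector $u$ with sum zero,
$$\mathrm{TV}(M,M+u)\le2\sum_a|u_a|/\sqrt{r\kappa_a}.\tag{6}$$
To see this, first take $u=e_a-e_b$. The distance equals $\mathbb E(1-p/q)_+$, where $p=M_a/(r\kappa_a)$ and $q=(M_b+1)/(r\kappa_b)$. This is at most
$$\mathbb E|1-p|+\mathbb E|q-1|\le(r\kappa_a)^{-1/2}+2(r\kappa_b)^{-1/2}.$$
A general $u$ is a sum of such moves in which letter $a$ occurs $|u_a|$ times.

Put $\eta=D^{-4}$ and $r=\lfloor\eta N'\rfloor$. Fix a population $v$ and omit its index where possible. For common $a$, let $\sigma_a=\sqrt{m'_a}\ge T^{10}$. Let $M_v$ be the histogram of $r$ samples from $R'$ conditioned on the common letters. Its means are $\eta m'_a+O(T)$.

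Call two vectors *near* if they agree at rare letters and differ by $O(D^{-3}\sigma_a)$ at each common letter. We record two facts.

- **(N1)** Adding $M_v$ to two near integer vectors with the same total gives $O(1/D)$-close results. This follows from (6).
- **(N2)** Suppose that $\kappa$ is a distribution on the common letters with $N'\kappa_a=m'_a+O(\sqrt D\sigma_a)$. Then $\mathrm{Mult}(r,\kappa)$ is $O(1/D)$-close to $M_v$. Indeed, the two letter distributions have $\Delta=O(D/N')$, and (1) applies.

*Step 2: the maps.* Let $\Theta_v(z)=\bot$ if $z$ is not typical. For typical $z$, let $z^\flat$ agree with $z$ at rare letters, and set
$$z_a^\flat=(1-\eta)m'_a+\sigma_a\phi_v(z)_a$$
at common letters.

Since $z$ has total $N$, the sum of $\sqrt{R_a}\,\phi_v(z)_a$ over common letters is $O(T^2/\sqrt N)$. By (S3), the same sum with $R'$ in place of $R$ is $O(D^{-4})$. Thus $z^\flat$ has total $N'-r+O(D^{-4}\sqrt{N'})$.

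Round $z^\flat$, and correct its total at the most frequent letter, where $\sigma_a\ge\sqrt{N'/s}$. This gives a nonnegative integer vector $I_v(z)$ that is near $z^\flat$ and has total $N'-r$. Define
$$\Theta_v(z)=I_v(z)+M_v .$$

*Step 3: property (K1).* Take an infinite sequence of independent letters with law $R$, and an independent $\Pi\sim\mathrm{Poisson}(N)$. Let $z$ count the first $N$ letters, and let $(\Pi_a)$ count the first $\Pi$. The $\Pi_a$ are independent Poisson variables with means $m_a$.

We have $\mathbb E|N-\Pi|\le\sqrt N$. At a rare letter, therefore, $\Pr(z_a\ne\Pi_a)\le T/\sqrt N$. At a common letter,
$$\mathbb E|z_a-\Pi_a-R_a(N-\Pi)|\le\sqrt{m_a}\,N^{-1/4}.$$
With $g_a=(\Pi_a-m_a)/\sqrt{m_a}$, it follows that
$$\phi_v(z)_a=g_a-\sqrt{R_a}\sum_{b\text{ common}}\sqrt{R_b}\,g_b+E_a,\qquad \mathbb E|E_a|=O(T^{-5}).$$
The same representation holds for $z'\sim\mathrm{Mult}(N',R')$.

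Couple the two Poisson families letter by letter. At a rare letter they differ with probability at most $D^{-5}$, by (S3). At a common letter we use the $L^1$ Berry–Esseen bound [17, Chapter 4]: a standardized Poisson variable of mean $m\ge1$ can be coupled to a standard normal with mean absolute error $O(m^{-1/2})$. This gives $\mathbb E|g_a-g'_a|=O(T^{-10})$.

By (S3) and Markov's inequality, the following holds with probability $1-O(1/D)$. The histogram $z$ is typical, it agrees with $z'$ at rare letters, and $|\phi_v(z)_a-\phi'_v(z')_a|\le D^{-3}$ at common letters.

Fix an integer vector $u$ on the common letters with total $r$ and $u_a=\eta m'_a+O(T)$. On the event above, $I_v(z)$ is near $z'-u$. By (N1), $\Theta_v(z)$ is $O(1/D)$-close to $z'+(M_v-u)$, where $M_v$ is independent of $z'$.

The rare counts of $z'$ are at most $T^2$ with probability $1-O(1/D)$. Given such counts, its common counts are multinomial with means at least $m'_a/2$. Also $\mathbb E|(M_v-u)_a|=O(D^{-2}\sigma_a)$. Applying (6) to these common counts shows that $z'+(M_v-u)$ is $O(1/D)$-close to $z'$. This proves (K1).

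*Step 4: property (K2).* Let $j,l$ be similar, and let $y$ be typical for both. At common letters,
$$\phi_l(y)_a=\phi_l(m^j)_a+\sqrt{m_a^j/m_a^l}\;\phi_j(y)_a .$$
The standardizations of the second instance satisfy the corresponding identity. By (S2), the estimates (5) hold in both instances, and by (S3) the shifts agree within $D^{-5}$. Moreover $\eta|m_a'^j-m_a'^l|=O(D^{-7/2}\sigma_a)$. Hence $I_j(y)$ and $I_l(y)$ are near. By (N1) and (N2), $\Theta_j(y)$ and $\Theta_l(y)$ are $O(1/D)$-close. A sample of $j$ is typical for both with probability $1-O(1/D)$, so (K2) follows.

*Step 5: property (K3).* Let $t,j$ be linked. If $x$ or $y$ is not typical, or if $W^t(x,y)=1$, any coupling works.

Otherwise, round $\phi_t(x)$ and $\phi_j(y)$ to the grid of (S4), and round $W^t(x,y)$ up to a multiple of $1/D$. An optimal matrix for $x,y$ answers that question positively in the first instance. So there is a real $Z\ge0$ with total $N'$ and
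$$\langle w'^t,Z\rangle\le W^t(x,y)+1/D .$$
Its standardized margins agree with those of $x,y$ at rare letters, and are within $2D^{-3}$ of them at common letters.

Let $Z_0$ be the part of $Z$ in common rows and common columns. Its total is $N'-O(T^2)$. Subtract from $Z$ the multiple of $Z_0$ that has total $r$. This keeps the matrix nonnegative and leaves the rare margins unchanged. It lowers each common margin by $\eta m'_a+O(\eta D\sigma_a+T^2)$.

By integrality of network flows, the result can be rounded to an integer matrix $Z_1\ge0$ with the same total and no greater cost, each margin being rounded up or down. The margins of $Z_1$ are near $I_t(x)$ and $I_j(y)$.

The pair $t,j$ is also linked in the second instance. Its minimizer $\gamma'$ therefore satisfies
$$N'\langle w'^t,\gamma'\rangle\le D,\qquad |N'\gamma'^X_a-m_a'^t|\le\sqrt{Dm_a'^t},$$
and likewise for columns. In particular, it puts mass $O(T/N')$ on rare rows and columns. Let $\kappa$ be $\gamma'$ conditioned on common rows and columns, and let $M\sim\mathrm{Mult}(r,\kappa)$ be a random matrix.

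Both marginals of $\kappa$ satisfy (N2). By (N1), the margins of $Z_1+M$ are $O(1/D)$-close to $\Theta_t(x)$ and $\Theta_j(y)$. Their cost increase is at most
$$1/D+\mathbb E\langle w'^t,M\rangle\le1/D+2\eta D .$$
This proves (K3). ∎

We next use effective quantifier elimination [18, Theorem 14.16] in the following form. Fix the number of variables and the degree. A first-order formula over the reals, built from $q$ integer polynomials with $b$-bit coefficients, is equivalent to a quantifier-free formula with $(q+1)^{O(1)}$ polynomials of bounded degree and $O(b+\log q)$-bit coefficients.

**Lemma 6.** *There is an integer $c_0=c_0(s,k)$ such that, whenever $N>D^{c_0}$, the instance with $N$ copies of a feature is $O(1/D)$-equivalent to one with $D^{c_0}$ copies of another feature. The new feature and the simulations can be computed in time polynomial in $N$ and the size of the feature.*

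*Proof.* Take $c_0\ge20^{2ks+1}$, so that the given pair $(H,N)$ has a sketch. Regard $N'$ and the $O(1)$ entries of a feature $H'$ as real variables.

Having this sketch is a conjunction of $D^{O(1)}$ first-order statements about $(H',N')$. We include the requirements that $H'$ is a feature and that $N'\ge T^{20}$. Each statement uses $O(1)$ polynomials of bounded degree, with $O(\log D)$-bit coefficients. Each has $O(1)$ quantified variables, standing for $Z$, for $\gamma$, for square roots, and for upper bounds on the summands of $\chi^2$ and $\Delta$.

Eliminate the quantifiers in each statement. Then form the conjunction and eliminate an existential quantifier over $H'$. The set of real $N'$ for which the sketch is attainable is now described by the signs of univariate integer polynomials, with coefficients of absolute value $D^{O(1)}$.

By Cauchy's root bound, the nonzero polynomials among them have no root in $[D^{c_0},\infty)$, if $c_0$ is large enough. The set contains the point $N$ of this ray, so it contains the whole ray. Thus some $H'$ attains the sketch at the integer $N'=D^{c_0}$. Lemma 5 gives simulations in both directions.

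It remains to compute them. Round the entries of $H'$ to multiples of $1/(DN')$, keeping its distributions normalized. This changes the multinomials and the histogram costs by $O(1/D)$. So one of $D^{O(1)}$ explicit candidates is good enough.

For each candidate and each direction, a linear program finds the smallest simulation error. Its unknowns are the tables of $A_t$ and $B$ and, for each $(t,x,y)$, the joint law of $(x',y')$, whose first marginal must be the law of $A_t(x)$. Taking $A_t^-$ to be the conditional law of $x$ given $A_t(x)$ reduces condition 1 to $\mathrm{TV}(A_tQ^t,Q'^t)\le\delta$. All the conditions are then linear, after adding variables for absolute values.

There are at most $(N+1)^s$ histograms, so these programs have polynomial size. Keep the candidate whose larger error is smallest, and combine its tables with the passage between words and histograms. ∎

### 3.5 Computing the players' strategies

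The result also covers a spy who has a hard budget $\rho$ in place of costs. The *robust risk* of $\beta$ is
$$\mathcal R_\rho(\beta)=\sum_t\lambda_t\,\mathbb E_{Q^t}\max_{y:\ \sum_iw_i^t(x_i,y_i)\le\rho}\big(1-\beta(y)\big)+\sum_j\mu_j\mathbb E_{P^j}\beta .$$
Suitable cost tables give the usual $\ell_0$, $\ell_1$ and $\ell_2$ evasion attacks.

**Theorem 1.** *For all $s,k$ there is a constant $c$ with the following properties. Let $G$ be a game as in Section 2, with input length $|G|$.*

**(a)** *In time polynomial in $|G|$ and $1/\delta$, one can compute a product instance $G'$ with the same $s,k$ and at most $\delta^{-c}$ features. For all stakes and all $\Lambda$-Lipschitz gain functions, $|V-V'|\le\Lambda\delta$. Any strategies $\alpha',\beta'$ of $G'$ can be converted, with polynomial overhead, into strategies of the original instance with*
$$\overline V(\beta)\le\overline V'(\beta')+\Lambda\delta,\qquad \underline V(\alpha)\ge\underline V'(\alpha')-\Lambda\delta .$$

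**(b)** *An $\varepsilon$-equilibrium of $G$ can be computed in time $|G|^c\exp(\varepsilon^{-c})$.*

**(c)** *Within the same time one can compute $\beta$ with*
$$\mathcal R_{1-\varepsilon}(\beta)\le\min_{\tilde\beta}\mathcal R_1(\tilde\beta)+\varepsilon .$$

*The algorithms are deterministic. In (b) and (c) they output randomized programs that run within the same time bound.*

*Proof.* Consider one round of reduction, applied to $n$ features with a small accuracy $\delta_1$. Lemma 4 leaves $d\le(\log(n/\delta_1)/\delta_1)^{O(1)}$ groups of identical features. Put $D=d/\delta_1$ and apply Lemma 6 to every group with more than $D^{c_0}$ members. The errors of these blocks sum to $O(\delta_1)$.

Thus, for a constant $c_1$, the round has total error at most $c_1\delta_1$ and leaves at most
$$dD^{c_0}\le(\log_2n/\delta_1)^{c_1}$$
features. Each of them is either an earlier feature or has entries of $O(\log n)$ bits.

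Repeat this while the current number $n$ of features exceeds $\delta^{-c}$, using $\delta_1=\delta/\lceil\log_2n\rceil$. In every round, $n>2^c$ and $1/\delta<n^{1/c}$. For large $c$, the round therefore leaves at most $\sqrt n$ features. So $\log_2n$ at least halves in each round, and the errors sum to at most $2c_1\delta/c\le\delta/4$.

Apply Lemma 2 along the resulting chain. The simulations towards $G'$ carry $\beta'$ back, and the reverse simulations carry $\alpha'$ back. Taking $\alpha',\beta'$ optimal gives $|V-V'|\le\Lambda\delta$. This proves (a).

For (b), take $h(\omega)=1-\omega$ and $\delta=\varepsilon/2$. The instance $G'$ has at most $s^{\delta^{-c}}$ points, and we solve it by linear programming. The converted strategies satisfy $\overline V(\beta)-\underline V(\alpha)\le\varepsilon$. Lemma 1 gives the equilibrium.

For (c), take $h(\omega)=\min(1,(1-\omega)/\varepsilon)$ and $\delta=\varepsilon^2/2$. For this gain function, $\mathcal R_{1-\varepsilon}\le\overline V\le\mathcal R_1$ on all defender strategies. The converted optimal strategy satisfies $\overline V(\beta)\le V+2\Lambda\delta=V+\varepsilon$. Enlarging $c$ gives the stated running times. ∎

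## 4 Numerical Example and Limitations

In [2], the equilibrium defender places a random threshold on a single count. With private templates, no single additive score need suffice.

Take $k=1$ and four Boolean features $(a_1,a_2,b_1,b_2)$, with $\lambda=3/7$ and $\mu=4/7$. The spammer's features are fair coins. The spy's template has $a_1=a_2=1$, and each $b_i$ equals 1 with probability $2/3$. Flipping an $a_i$ costs $1/4$. Flipping a $b_i$ costs 2, so the spy never does it.

For each $b$, measure weighted mass in units of $\mu P(b)$. The spammer then puts $1/4$ on each value of $a$. Each entry below gives the spy's mass on one vector, followed by the detection probability there.

| $b_1+b_2$ | $a=11$ | $a=10$ or $01$ | $a=00$ |
|---|---|---|---|
| 0 | $1/4;\ 1/4$ | $1/24;\ 0$ | $0;\ 0$ |
| 1 | $1/4;\ 1/4$ | $5/24;\ 0$ | $0;\ 0$ |
| 2 | $7/12;\ 1$ | $1/4;\ 3/4$ | $1/4;\ 1/2$ |

Both players are best responding. By (2), equilibria are interchangeable. Hence every equilibrium $\beta$ is 0 where the spy's mass is below $1/4$, and 1 where it is above. The spy's indifference fixes the remaining entries.

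This $\beta$ is positive at $1100$ and $0011$, and zero at $1010$ and $0101$. Every additive score has the same sum on these two pairs. So $\beta$ is not a monotone function of any additive score. In particular, no reweighted naive Bayes rule with a random threshold is an equilibrium strategy.

The next theorem shows that Theorem 1 needs both approximation and some restriction on dependence.

**Theorem 2.** *Let the features be Boolean, with one spy type, one spammer profile, and $\lambda=\mu=1/2$.*

**(a)** *For product distributions, computing $V$ exactly is #P-hard.*

**(b)** *Suppose instead that $P$ is uniform on a binary linear code, given by a generator matrix, and that $Q$ is uniform on a coset. For every fixed $\varepsilon<1/2$, no polynomial-time algorithm outputs polynomial-time programs forming an $\varepsilon$-equilibrium, unless NP = RP.*

*Proof.* (a) If every flip costs 1, then $V=\frac12(1-\mathrm{TV}(P,Q))$. Computing this distance for Boolean product distributions is #P-hard [10].

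(b) For every constant $g$, it is NP-hard to distinguish whether a given coset has a vector of weight at most $d$, or none of weight at most $gd$ [19]. Choose an integer $g$ with $1-1/g>2\varepsilon$. Let each flip cost $1/(gd)$, and take $h(\omega)=1-\omega$.

In the first case the spy can add a light coset vector to his template. His output then has law $P$, so $V\ge\frac12(1-1/g)$. Let $\beta_0$ flag exactly the vectors outside the code. By (2), the spy's strategy in an $\varepsilon$-equilibrium satisfies
$$V-\varepsilon\le F_0(\alpha,\beta_0)\le\tfrac12\Pr(y\text{ is a codeword and the cost is below }1).$$
So, with constant probability, $x-y$ is a coset vector of weight below $gd$. No such vector exists in the second case. This gives a randomized test with one-sided error. ∎

## 5 Conclusion

We studied intruder classification when the spy edits a private vector of features at additive costs. For bounded alphabets and boundedly many mixture components, the game is approximately equivalent to one whose number of features depends only on the accuracy. This yields polynomial-time approximate equilibria with no restriction on the defender's classifier, and in particular covers Boolean naive Bayes in the setting of [1]. It remains open whether the running time can be polynomial in $1/\varepsilon$, and whether the alphabet may grow with the input.

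## References

[1] N. Dalvi, P. Domingos, Mausam, S. Sanghai, D. Verma. Adversarial classification. KDD, 2004.

[2] L. Dritsoula, P. Loiseau, J. Musacchio. A game-theoretical approach for finding optimal strategies in an intruder classification game. CDC, 2012. arXiv:1207.0745.

[3] L. Dritsoula, P. Loiseau, J. Musacchio. A game-theoretic analysis of adversarial classification. IEEE Trans. Inf. Forensics Security, 2017. arXiv:1610.04972.

[4] B. Roussillon, P. Loiseau. Scalable optimal classifiers for adversarial settings under uncertainty. arXiv:2106.14702.

[5] M. Brückner, C. Kanzow, T. Scheffer. Static prediction games for adversarial learning problems. JMLR 13, 2012.

[6] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.

[7] M. S. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. ICML, 2020.

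[8] P. Delgosha, H. Hassani, R. Pedarsani. Robust classification under $\ell_0$ attack for the Gaussian mixture model. arXiv:2104.02189.

[9] S. Yasodharan, P. Loiseau. Nonzero-sum adversarial hypothesis testing games. NeurIPS, 2019.

[10] A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, N. V. Vinodchandran. On approximating total variation distance. IJCAI, 2023.

[11] W. Feng, H. Guo, M. Jerrum, J. Wang. A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. TheoretiCS, 2023.

[12] W. Feng, L. Liu, T. Liu. On deterministically approximating total variation distance. arXiv:2309.14696.

[13] K. Anand, A. Benford, H. Guo. Linear time approximation of the TV distance between product distributions. arXiv:2607.27088.

[14] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory.* Springer, 1986.

[15] C. Daskalakis, C. Papadimitriou. Sparse covers for sums of indicators. Probab. Theory Related Fields, 2015.

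[16] A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica 7, 1987.

[17] L. H. Y. Chen, L. Goldstein, Q.-M. Shao. *Normal Approximation by Stein's Method.* Springer, 2011.

[18] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[19] S. Arora, L. Babai, J. Stern, Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. J. Comput. System Sci. 54, 1997.
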